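# Identifying artificial neural networks one layer at a time: A short proof for the ANN-GARCH model

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that the artificial neural network GARCH (ANN-GARCH) model of Dufays and Nongni is globally identifiable and minimal. The proof rests on one lemma about functions of a real variable, which needs only the chain rule and the identity theorem on an interval. It covers any number of hidden layers, whereas the original theorem allows at most three. It also corrects the statement for the one factor structure. Under the original assumptions, each one factor model has exactly two parameter vectors, and fixing one sign selects one of them.

**JEL classification:** C22, C45, C58

**Keywords:** GARCH, Neural network, Global identification, Minimality

## 1 Introduction

The estimates of a volatility model can only be interpreted if its parameters are identified. The question is delicate in the ANN-GARCH process of Dufays and Nongni (2018), hereafter DN, where a logistic network drives the level and the persistence of the variance. Their identification theorem (Theorem 3) asserts that two network structures are globally identifiable and minimal when they have one, two or three hidden layers.[^1]

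Networks with one hidden layer are well understood (Sussmann (1992), Hwang and Ding (1997)). DN start from this case and go through the structures and the depths separately. With two or three layers, however, their argument sets the inner nodes of two competing networks equal to each other (see the steps leading to their Equations (24) and (26)). That equality is the very point to be proved. Likewise, their minimality argument gives the shallower network the same inner weights as the deeper one.

Complete proofs for deep networks come from complex analysis. Fefferman (1994) recovers a generic tanh network from the singularities of its analytic continuation. Vlačić and Bölcskei (2021) remove the genericity conditions through a general theory of network symmetries, and recent work such as Grohs and Trödler (2026) relies on their theorem. Since the logistic function is a rescaled tanh, the identification result below can also be deduced from that theory. What this paper adds is an elementary proof that does without it.

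Our argument removes the layers one at a time, starting at the input. The first weight is the exponential decay rate of the derivative of the output. This step is standard (see, e.g., Noh and Lee (2015) for smooth transition GARCH models). The first bias is then the only obstacle to an induction. We borrow from Fefferman the principle that a singularity reveals a parameter, and we observe that after an exponential change of variable a single *real* singularity suffices. The limit that gave the weight also detects this singularity. Consequently, the proof uses no linear independence result, no complex pole and no separate treatment of each depth. Identification and minimality follow from the same lemma.

Section 2 recalls the model, Section 3 states the results and Section 4 concludes. Appendix A contains the proofs.

[^1]: Numbering and comments refer to the version of January 31, 2018. We have not consulted the later version published in *Studies in Nonlinear Dynamics & Econometrics*. The results of DN on stationarity and moments are independent of their identification theorem and are not revisited.

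## 2 Model definition

### 2.1 Model specification

Let $f(z)=(1+e^{-z})^{-1}$, let $0<\alpha<1$ and let $\boldsymbol x_t\in\mathbb R^d$ collect the explanatory variables. The ANN-GARCH process is $y_t=\sigma_t\eta_t$ with $\eta_t\sim IID(0,1)$. After collecting terms, its variance equation reads

$$
\sigma_t^2=(1-\alpha)(1-\tilde\beta_t)\bar\omega_t+(1-\alpha)\tilde\beta_t\,\sigma_{t-1}^2+\alpha y_{t-1}^2, \tag{1}
$$

where $\bar\omega_t=-\ln f(N_1(\boldsymbol x_t))$ and $\tilde\beta_t=f(N_2(\boldsymbol x_t))$.[^2] The map $N=(N_1,N_2)$ is computed by a network with $\ell\ge1$ hidden layers. The vector $\boldsymbol\theta$ gathers $\alpha$ and all the weights and biases.

[^2]: DN print $\ln f$. The minus sign is needed for $\bar\omega_t>0$. Only the injectivity of this transformation matters here, so the results hold with either sign.

### 2.2 ANN structure

#### 2.2.1 The multiple factor structure

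Each input passes through its own sequence of nodes. Starting from $H_{i0}=x_i$,

$$
H_{ij}=f(\omega_{ij}H_{i,j-1}+b_{ij})\quad(1\le i\le d,\ 1\le j\le\ell),\qquad N_k=\gamma_{k0}+\sum_{i=1}^d\gamma_{ki}H_{i\ell}. \tag{2}
$$

#### 2.2.2 The one factor structure

All the inputs share one sequence of nodes. Starting from $H_1=f\big(\sum_{i=1}^d\omega_ix_i+b_1\big)$,

$$
H_{j+1}=f(\delta_jH_j+b_{j+1})\quad(1\le j<\ell),\qquad N_k=\gamma_{k0}+\gamma_kH_\ell. \tag{3}
$$

## 3 Identification of the model

Call two parameter vectors *equivalent* if they make the right-hand side of (1) the same function of $(\boldsymbol x_t,\sigma_{t-1}^2,y_{t-1}^2)\in\mathbb R^d\times(0,\infty)^2$. The coefficient of $y_{t-1}^2$ gives $\alpha$, the coefficient of $\sigma_{t-1}^2$ then gives $\tilde\beta_t$, and the remaining term gives $\bar\omega_t$. Since $f$ is injective, two vectors are equivalent exactly when they share $\alpha$ and the map $N$. As in DN, the problem is therefore to recover the network from its input-output map.

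**Definition 1.** The model is *globally identifiable* on a set of parameter vectors if no two distinct vectors of this set are equivalent.

**Definition 2.** The model is *minimal* if its network is irreducible and no network of the same structure with fewer hidden layers, whatever its real weights, has the same map $N$.

For DN, irreducibility means precisely that the relevant assumption below holds. These are their assumptions, with the index ranges matched to (2) and (3).

**Assumption 1.** *In the multiple factor structure, $\omega_{ij}>0$ and $\gamma_{ki}\ne0$ for $1\le i\le d$, $1\le j\le\ell$ and $k=1,2$.*

**Assumption 2.** *In the one factor structure, $\omega_i\ne0$, $\delta_j>0$ and $\gamma_k\ne0$ for $1\le i\le d$, $1\le j<\ell$ and $k=1,2$.*

Assumption 2 leaves one of the classical sign symmetries (Sussmann (1992)) in place. Define the *mirror* $\boldsymbol\theta^\dagger$ of a one factor vector $\boldsymbol\theta$ by keeping $\alpha$ and the $\delta_j$ and by setting

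$$
\omega_i^\dagger=-\omega_i,\quad b_1^\dagger=-b_1,\quad b_{j+1}^\dagger=-b_{j+1}-\delta_j,\quad \gamma_k^\dagger=-\gamma_k,\quad \gamma_{k0}^\dagger=\gamma_{k0}+\gamma_k .
$$

This operation preserves Assumption 2 and is its own inverse. Since $f(-z)=1-f(z)$, we get $H_j^\dagger=1-H_j$ successively for $j=1,\dots,\ell$, and so $N^\dagger=N$. Thus $\boldsymbol\theta$ and $\boldsymbol\theta^\dagger$ are distinct and equivalent, and the one factor identification claim of DN is false as literally stated. The theorem shows that this is the only exception.

**Theorem 1.** *Let $d\ge1$ and $\ell\ge1$ be arbitrary.*

- *Under Assumption 1, the ANN-GARCH model with the multiple factor structure is globally identifiable and minimal.*
- *Under Assumption 2, the model with the one factor structure is minimal, and $\boldsymbol\theta$ and $\boldsymbol\theta^\dagger$ are the only vectors that satisfy the assumption and are equivalent to $\boldsymbol\theta$. Hence the model is globally identifiable under the normalization $\omega_1>0$, which excludes no input-output map.*

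*Proof.* Given in Appendix A. □

When only one input varies, both structures reduce to the following object.

**Definition 3.** A *chain of depth* $n\ge0$ is an expression $g=\gamma_0+\gamma h_n$, viewed as a function on $\mathbb R$, where

$$
h_0(x)=x,\qquad h_j=f(a_jh_{j-1}+b_j)\quad(1\le j\le n), \tag{4}
$$

with $a_1,\dots,a_n>0$ and $\gamma\ne0$. Its *coefficients* are $a_1,b_1,\dots,a_n,b_n,\gamma,\gamma_0$.

**Lemma 1.** *Two chains that agree on a nonempty open interval have the same depth and the same coefficients.*

*Proof.* Given in Appendix A. □

Definition 2 compares networks of the same structure, as DN do in their proof. The wording of their definition could also be read as allowing shallower networks of any width. The next result covers that reading. It is not used for Theorem 1, and its proof is a short special case of the singularity method of Fefferman (1994).

**Proposition 1.** *Under Assumption 1 or 2, no feedforward network with fewer than $\ell$ logistic hidden layers and an affine output layer computes $N$, whatever its widths and real weights.*

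*Proof.* Given in Appendix A. □

## 4 Conclusion

A chain of logistic nodes reveals its first weight through a decay rate and its first bias through a real singularity. Removing the first node and repeating the argument recovers the whole chain, including its depth. This one observation gives the identification and the minimality of both ANN-GARCH structures for any number of hidden layers. In applications of the one factor structure, the sign of one input weight should be fixed, since the likelihood takes the same value at every parameter vector and at its mirror.

## A Proofs

We use the identity theorem in the following form: two real analytic functions on an open interval that agree on a nonempty open subinterval agree on the whole interval. A star marks the quantities attached to a second network.

**Proof of Lemma 1.** A chain $g$ is a composition of real analytic functions whose derivatives never vanish. So $g$ is real analytic on all of $\mathbb R$ and $g'$ never vanishes. If its depth $n$ is positive, write

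$$
g(x)=G\big(f(ax+b)\big),
$$

where $(a,b)=(a_1,b_1)$ and $G$ is the chain of depth $n-1$ with the remaining coefficients. If $n=0$, put $a=0$. In both cases,

$$
e^{ax}g'(x)\ \text{ has a finite nonzero limit as } x\to+\infty. \tag{5}
$$

Indeed, the limit is $\gamma$ if $n=0$, and it is $ae^{-b}G'(1)$ otherwise, because $f'(z)=e^{-z}f(z)^2$.

Now let $g$ and $g^*$ agree on an interval, and hence on $\mathbb R$. We argue by induction on the depth of $g$.

(a) *The first weight.* At most one number $a$ satisfies (5), so $a=a^*$. If this number is zero, both chains have depth zero. They are then the same affine function and we are done. Otherwise, both have positive depth.

(b) *The first bias.* Put $c=e^b$, $c^*=e^{b^*}$ and $s=e^{-ax}$. The equality $g=g^*$ becomes

$$
G\Big(\frac{c}{c+s}\Big)=G^*\Big(\frac{c^*}{c^*+s}\Big),\qquad s>0. \tag{6}
$$

Suppose that $c\neq c^*$, say $c<c^*$. Both sides of (6) are real analytic on $(-c,\infty)$, so they agree there. Differentiate in $s$ and let $s\downarrow-c$.

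On the right, the derivative has a finite nonzero limit, since $c^*-c>0$ and the derivative of $G^*$ never vanishes. On the left, the derivative equals $-v^2G'(v)/c$ with $v=c/(c+s)\to+\infty$. By (5) applied to $G$, its absolute value tends to $0$ if $G$ has positive depth and to $\infty$ if $G$ has depth zero. This contradiction gives $b=b^*$.

(c) *The other coefficients.* As $f(ax+b)$ ranges over $(0,1)$, the chains $G$ and $G^*$ agree on $(0,1)$. By the induction hypothesis, they have the same depth and the same coefficients. □

**Proof of Theorem 1.**

*Global identification with the multiple factor structure.* Suppose that $N=N^*$. Fix $i$ and $k$, and hold all the inputs but $x_i$ constant. Then $N_k$ is a chain in $x_i$ with hidden coefficients $(\omega_{ij},b_{ij})_{j\le\ell}$ and output weight $\gamma_{ki}$. By Lemma 1, these equal their starred counterparts. This holds for all $i$ and $k$, so (2) also gives $\gamma_{k0}=\gamma_{k0}^*$.

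*Global identification with the one factor structure.* Suppose that $N=N^*$. Replacing each vector by its mirror if necessary, we may assume that $\omega_1,\omega_1^*>0$, and we must show that $\boldsymbol\theta=\boldsymbol\theta^*$. For fixed $x_2,\dots,x_d$, the function $N_k$ is a chain in $x_1$ with coefficients

$$
\omega_1,\quad b_1+\sum_{i\ge2}\omega_ix_i,\quad \delta_1,\ b_2,\ \dots,\ \delta_{\ell-1},\ b_\ell,\quad \gamma_k,\ \gamma_{k0}.
$$

By Lemma 1, this list equals the starred list for $k=1,2$ and for all $x_2,\dots,x_d$. The second entry determines $b_1,\omega_2,\dots,\omega_d$, and the other entries are the remaining network parameters.

*Minimality with both structures.* Irreducibility holds by assumption. Set $x_2=\dots=x_d=0$. As above, after passing to the mirror if necessary, $N_1$ is a chain of depth $\ell$ in $x_1$. Suppose that a network of the same structure with $m<\ell$ hidden layers has the same map. It expresses this chain as $\gamma_0+\gamma h_m$, with $h_m$ as in (4) but with unrestricted real coefficients.

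The function is not constant, so $\gamma$ and all the $a_j$ are nonzero. For $j=1,\dots,m$ in turn, if $a_j<0$, write $h_j=1-f(-a_jh_{j-1}-b_j)$ and absorb the map $u\mapsto1-u$ into the next affine map. The result is a chain of depth $m$, which contradicts Lemma 1. □

**Proof of Proposition 1.** Set $x_2=\dots=x_d=0$, so that $N_1$ is a chain (4) of depth $\ell$, and let $x_1$ be complex. The function $f$ is meromorphic, and its poles are the odd multiples of $\pi\sqrt{-1}$. Recall that the complement of a countable subset of $\mathbb C$ is connected.

For any logistic network with real weights, we construct closed countable sets $S_j\subset\mathbb C\setminus\mathbb R$ outside which the nodes of layer $j$ are holomorphic. Start from $S_0=\emptyset$. The argument of a node of layer $j$ is holomorphic on $\mathbb C\setminus S_{j-1}$ and real on $\mathbb R$, so it is not identically a pole of $f$. The node is therefore meromorphic on $\mathbb C\setminus S_{j-1}$, with no real pole. Let $P_j$ be the set of poles of these finitely many nodes, and put $S_j=S_{j-1}\cup P_j$. As $P_j$ has no limit point outside $S_{j-1}$, the set $S_j$ is closed and countable, and

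$$
\text{every limit point of } S_j \text{ lies in } S_{j-1}. \tag{7}
$$

For the chain $N_1$, we have $P_1\ne\emptyset$ and

$$
\text{every point of } P_j \text{ is a limit point of } P_{j+1}\qquad(1\le j<\ell). \tag{8}
$$

Indeed, $a_{j+1}h_j+b_{j+1}$ has a pole at such a point. By the open mapping theorem applied to its reciprocal, on every small punctured disc around the point it takes all values of sufficiently large modulus. These values include poles of $f$. In particular, $P_1,\dots,P_\ell$ are all nonempty.

Suppose that a network with $m<\ell$ hidden layers has $N_1^*=N_1$ on $\mathbb R$. By the identity theorem for holomorphic functions, the equality holds outside $S_\ell\cup S_m^*$. Since $N_1$ has a pole at each point of $P_\ell$ while $N_1^*$ is holomorphic outside $S_m^*$, we get $P_\ell\subset S_m^*$. Taking limit points $m$ times and using (7) and (8) yields $P_{\ell-m}\subset S_0^*=\emptyset$, a contradiction. □
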